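# A Short Proof of the Gradient Angle Theorem for Sparse Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse backpropagation saves computation by discarding coordinates of the backward signal at every hidden layer, so the gradient it returns is inexact. Its theoretical support is a theorem of Zhang, Yang, Ren, Su and Sun: for a well-posed multilayer perceptron and a suitable sparse ratio, the angle between the estimated and true gradients is below any prescribed value with probability tending to one as the dataset grows. The existing proof tracks angles through the layers and then through the dataset average, using six lemmas. This paper tracks the Euclidean error instead. The proof then consists of one induction, the triangle inequality and the law of large numbers. It gives an explicit sparse ratio that is independent of the layer widths, yields an almost sure conclusion from a first moment, and applies with or without the rescaling of gradients used in the existing proof.

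## 1. Introduction

The backward pass accounts for much of the cost of training a neural network. Sparse backpropagation (SBP) lowers this cost by keeping only some coordinates of the signal passed from one layer to the next [1, 2]. Each layer then sparsifies a signal that is already inexact, and one must ask whether the result still points in the direction of the true gradient.

Zhang et al. [3, Theorem 2] answer this question for a multilayer perceptron (MLP) with independent and identically distributed (i.i.d.) data. For every $\theta\in(0,\pi/2)$, they find a sparse ratio $r<1$ for which the angle between the two gradients is below $\theta$ with probability tending to one. This is their main theorem on SBP. Their other theorem, a general statement about descent along inexact directions, motivates it but plays no part in its proof.

That proof is long because angles behave awkwardly under linear maps and under averaging. Euclidean errors behave well under both. Moreover, sparsification never lengthens a vector, so the errors made at different layers simply add when they are measured against a product of operator norms. An angle is needed only in the last step.

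This paper makes two contributions:

1. We give a short, self-contained proof of the theorem. It uses none of the lemmas of [3], and its only external ingredient beyond elementary linear algebra is the strong law of large numbers.

2. We obtain a stronger statement from the same argument. The sparse ratio is explicit, the conclusion is almost sure, and the estimated gradient need not be rescaled by the norms of the true gradient.

## 2. Related Work

Sun et al. [1] introduce top-$k$ sparsification of the backward signal under the name meProp, and Wei et al. [2] extend it to convolutional networks. Zhang et al. [3] place both in one framework and prove the theorem studied here. Theirs is the only earlier proof of it that we know. Mohtashami et al. [4] analyze a variant of meProp in which top-$k$ selection is applied to the exact gradient, so that no error travels between layers.

Work on gradient compression usually describes top-$k$ selection by a contraction inequality rather than by an angle [5, 6], and we adopt this description. The passage from a small relative gradient error to a small angle is also standard, and underlies the analysis of optimization with inexact gradients [7].

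Layer-by-layer error bounds have a long history. Our induction is the usual telescoping argument for a perturbed matrix product [8, Chapter 3]. Bernstein et al. [9] use condition numbers to bound the relative change of an MLP and its Jacobian under perturbations of the weights. Closest to our induction are the analyses of Kong et al., who follow compression errors through a pipeline [10] and bound the mean-square gradient error by a weighted sum of the perturbations at each layer [11, Theorem 1]. These two works assume uniformly bounded Jacobians and Lipschitz derivatives, and aim at convergence rates. We claim no novelty for the individual tools. Our observation is that together they replace the whole angle calculus of [3].

## 3. Preliminary

We take the setting from [3]. Vectors carry the Euclidean norm and matrices the spectral norm. A tuple of matrices representing a gradient is treated as one long vector. All maps are assumed measurable. For parameters $\mathbf w$ and a dataset $\mathcal D$ of $n$ instances $(\mathbf x,\mathbf y)$, the training loss $\ell(\mathbf w;\mathcal D)$ is the average of the instance losses.

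**Definition 1 (Gradient estimation angle).** Given an estimate of $\nabla\ell(\mathbf w;\mathcal D)$, we write $\delta(\mathbf w)\in[0,\pi]$ for the angle that it makes with $\nabla\ell(\mathbf w;\mathcal D)$. The assertion $\delta(\mathbf w)<\theta$ includes that both vectors are nonzero.

**Definition 2 (Sparsifying function).** A map $S:\mathbb R^m\to\mathbb R^m$ is a *sparsifying function* with *sparse ratio* $k/m$ if it has two properties. First, $S(\mathbf z)$ keeps $k$ coordinates of $\mathbf z$, which may depend on $\mathbf z$, and sets the others to zero. Second, for $\mathbf z\ne\mathbf 0$, the angle between $S(\mathbf z)$ and $\mathbf z$ is at most $\arccos\sqrt{k/m}$.

The main example is $top_k$, which keeps the $k$ coordinates of largest absolute value.

An MLP with $N\ge2$ layers and parameters $\mathbf w=(\mathbf W_1,\dots,\mathbf W_N)$ computes
$$\mathbf x_1=\mathbf x,\qquad \mathbf h_i=\mathbf W_i\mathbf x_i,\qquad \mathbf x_{i+1}=\sigma_i(\mathbf h_i).$$
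For $i<N$ the activation $\sigma_i$ acts pointwise, and we put $\mathbf D_i=\operatorname{diag}[\sigma_i'(\mathbf h_i)]$. The last activation may be any differentiable map, such as softmax.

**Definition 3 (Well-posed MLP).** Let $\operatorname{cond}$ denote the ratio of the largest to the smallest singular value. The MLP is *$\rho$-well-posed*, with $\rho=\rho_1\rho_2$, if for every instance all the matrices $\mathbf W_i$ and $\mathbf D_i$ have full row rank and
$$\operatorname{cond}(\mathbf W_i)^2\le\rho_1,\qquad \operatorname{cond}(\mathbf D_i)^2\le\rho_2 .$$

These constraints are those of [3, Appendices B.4 and B.5], where full row rank appears as positive definiteness of $\mathbf W_i\mathbf W_i^{\mathrm T}$. We do not need the further requirements there that the activations be increasing and the widths nondecreasing.

## 4. A Norm-Based Analysis of Sparse Backpropagation

We first write the exact and sparse backward passes side by side, and then state the theorem.

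### 4.1. True and Estimated Gradients

Fix one instance. Put $\mathbf a_i=\partial\ell/\partial\mathbf h_i$, and for $i<N$ put $\mathbf B_i=\mathbf D_i\mathbf W_{i+1}^{\mathrm T}$. SBP applies a sparsifying function $S_i$ in every layer but the last. The exact signals $\mathbf a_i$ and the sparse signals $\mathbf g_i$ therefore satisfy
$$\mathbf g_N=\mathbf a_N,\qquad \mathbf a_i=\mathbf B_i\mathbf a_{i+1},\qquad \mathbf g_i=S_i(\mathbf B_i\mathbf g_{i+1})\qquad(i<N).\tag{1}$$
The true gradient of the instance and its estimate are
$$\mathbf u=(\mathbf a_i\mathbf x_i^{\mathrm T})_{i=1}^N,\qquad \mathbf v=(\mathbf g_i\mathbf x_i^{\mathrm T})_{i=1}^N.\tag{2}$$
A bar denotes the average over $\mathcal D$. Thus $\bar{\mathbf u}=\nabla\ell(\mathbf w;\mathcal D)$, and $\delta(\mathbf w)$ is the angle between $\bar{\mathbf v}$ and $\bar{\mathbf u}$.

The proof in [3, Lemma 4] actually treats a *rescaled estimate*, in which each block of $\mathbf v$ is stretched to the length of the corresponding block of $\mathbf u$. This amounts to replacing $\mathbf g_i$ in (2) by
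$$\tilde{\mathbf g}_i=\frac{\|\mathbf a_i\|}{\|\mathbf g_i\|}\,\mathbf g_i,$$
with $\tilde{\mathbf g}_i=\mathbf 0$ if $\mathbf g_i=\mathbf 0$. We cover both this estimate and the *plain estimate* (2), which is what the algorithm computes.

### 4.2. The Angle Theorem

**Theorem 1 (Gradient estimation angle of SBP).** *Fix $\mathbf w$ and $\theta\in(0,\pi/2)$. Suppose:*

*(i) The instances are i.i.d., with $\mathrm E\|\mathbf u\|<\infty$ and $\mathrm E\mathbf u\ne\mathbf 0$. Let $\beta$ be any number with $\beta\ge\mathrm E\|\mathbf u\|/\|\mathrm E\mathbf u\|$.*

*(ii) The network is a $\rho$-well-posed MLP with $N$ layers. Let $C=(N-1)\rho^{(N-1)/2}$.*

*(iii) Every sparsifying function has sparse ratio at least*
$$r=1-\Big(\frac{\sin\theta}{3C\beta}\Big)^2\in(0,1).\tag{3}$$

*Then, for both the plain and the rescaled estimate, almost surely $\delta(\mathbf w)<\theta$ for all sufficiently large $|\mathcal D|$. In particular,*
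$$\lim_{|\mathcal D|\to\infty}\mathrm P\big(\delta(\mathbf w)<\theta\big)=1.$$

The proof, given in Appendix B.1, shows that the plain estimate satisfies $\|\mathbf v-\mathbf u\|\le C\sqrt{1-r}\,\|\mathbf u\|$ on every instance. Unlike a bound on an angle, this inequality can be averaged directly.

Theorem 1 contains [3, Theorem 2]. The moment conditions in (i) are assumed there as well, together with a finite variance, inside the proof of Lemma 6. That proof also posits a bound on $\mathrm E\|\mathbf u\|/\|\mathrm E\mathbf u\|$ common to all time steps. Taking $\beta$ to be such a bound makes our $r$ common to them too.

We write "at least $r$" because a layer keeps an integer number of coordinates. The value (3) depends only on $N,\rho,\beta$ and $\theta$, so the permitted fraction of discarded coordinates is the same at every width.

**Comparison to the existing proof.** The table lists what each part of the argument in [3] becomes.

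| Task | Proof in [3] | Present proof |
|---|---|---|
| Crossing one layer | Triangle inequality for angles, and a cosine inequality derived from the singular value decomposition (Lemmas 1–3) | Triangle inequality for norms |
| Crossing all layers | Nonlinear recursion for cosines, a comparison sequence and a limit $r\to1$ (Lemma 4) | Sum of at most $N-1$ equal terms |
| Averaging over the data | Trigonometric decomposition, Minkowski's inequality and matched norms (Lemma 6) | Triangle inequality for norms |
| Letting the dataset grow | Weak law of large numbers (Lemmas 5–6) | Strong law of large numbers |

The shorter route also loses less. As $\theta\to0$, the sufficient conditions in [3] ask for an angle $\theta'=O(\theta^2)$ on each instance, and then for $\sqrt{1-r}<1-\cos\theta'$. They thus require $1-r=O(\theta^8)$, whereas (3) allows $1-r$ of order $\theta^2$.

## 5. Further Analysis

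The two results of this section are not needed for Theorem 1. They are proved in Appendices B.2 and B.3.

### 5.1. Networks That Are Not Well-Posed

Definition 3 excludes inactive ReLU units and layers that increase the width. Our proof uses well-posedness only once, and it can be exchanged for a moment condition. Put
$$M_i=\|\mathbf B_i\|\cdots\|\mathbf B_{N-1}\|\,\|\mathbf a_N\|,\qquad M_N=\|\mathbf a_N\|.\tag{4}$$

**Proposition 1 (General MLPs).** *For an arbitrary MLP with i.i.d. instances, let $G=(\sum_{i=1}^N M_i^2\|\mathbf x_i\|^2)^{1/2}$. If $\mathrm EG<\infty$ and $\mathrm E\mathbf u\neq\mathbf 0$, the conclusion of Theorem 1 holds when $C\beta$ in (3) is replaced by $(N-1)\,\mathrm EG/\|\mathrm E\mathbf u\|$.*

For tanh, or for ReLU with the usual convention $\sigma'(0)=0$, we have $|\sigma(t)|\le|t|$ and $|\sigma'(t)|\le1$. Hence $G\le K\|\mathbf x\|\|\mathbf a_N\|$, where $K$ depends only on $\mathbf w$. Softmax with cross-entropy loss has $\|\mathbf a_N\|\le\sqrt2$. For such classifiers, $\mathrm E\|\mathbf x\|<\infty$ already gives $\mathrm EG<\infty$.

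### 5.2. Influence of the Data Distribution

The dependence on $\beta$ and the condition $\mathrm E\mathbf u\ne\mathbf 0$, both shared with [3], cannot be removed.

**Proposition 2 (Tightness).** *Let $0<k<m$ and $r=k/m$. There is a two-layer, $1$-well-posed MLP of width $m$, sparsified by $top_k$, for which the following hold with either estimate.*

*(a) For a family of data distributions satisfying (i), with $\beta=\mathrm E\|\mathbf u\|/\|\mathrm E\mathbf u\|$, almost surely*
$$\liminf_{n\to\infty}\sin\delta(\mathbf w)\ge\tfrac13\beta\sqrt{1-r}.$$
*For one member of the family, the left side is at least $1/\sqrt2$.*

*(b) For a bounded data distribution with $\mathrm E\mathbf u=\mathbf 0$, we have $\limsup_{n\to\infty}\mathrm P(\delta(\mathbf w)<\pi/6)<1$.*

## 6. Conclusion and Future Work

The angle theorem for sparse backpropagation follows from adding Euclidean errors over the layers and averaging them over the data. This argument is shorter than the existing one, gives an explicit sparse ratio, and applies to the gradient that the algorithm actually computes.

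Like the original theorem, ours concerns a fixed parameter vector and sparse ratios close to one. It does not account for the success of ratios of a few percent in experiments [1, 3]. Proposition 2 shows that such an account needs further assumptions on the backward signals. Identifying them, and treating the memorized algorithm of [3], are natural next steps.

## References

[1] X. Sun, X. Ren, S. Ma, H. Wang, meProp: Sparsified back propagation for accelerated deep learning with reduced overfitting, ICML, 2017, pp. 3299–3308.

[2] B. Wei, X. Sun, X. Ren, J. Xu, Minimal effort back propagation for convolutional neural networks, arXiv:1709.05804, 2017.

[3] Z. Zhang, P. Yang, X. Ren, Q. Su, X. Sun, Memorized sparse backpropagation, arXiv:1905.10194, 2019.

[4] A. Mohtashami, M. Jaggi, S. U. Stich, Masked training of neural networks with partial gradients, arXiv:2106.08895, 2021.

[5] S. U. Stich, J.-B. Cordonnier, M. Jaggi, Sparsified SGD with memory, NeurIPS, 2018.

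[6] D. Alistarh, T. Hoefler, M. Johansson, S. Khirirat, N. Konstantinov, C. Renggli, The convergence of sparsified gradient methods, NeurIPS, 2018.

[7] R. G. Carter, On the global convergence of trust region algorithms using inexact gradient information, SIAM J. Numer. Anal. 28 (1991) 251–265.

[8] N. J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, 2002.

[9] J. Bernstein, A. Vahdat, Y. Yue, M.-Y. Liu, On the distance between two neural networks and the stability of learning, NeurIPS, 2020.

[10] B. Kong, X. Huang, Y. Xu, Y. Liang, B. Wang, K. Yuan, Clapping: Removing per-sample storage for pipeline parallel learning with communication compression, arXiv:2509.19029, 2025.

[11] B. Kong, H. Zhang, K. Yuan, On the convergence of stochastic gradient descent with perturbed forward-backward passes, arXiv:2602.20646, 2026.

## Appendix A. Preparation

We restate Definitions 2 and 3 in terms of norms. Throughout, $\varepsilon=\sqrt{1-r}$.

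**Sparsifying functions.** Since $S(\mathbf z)$ is orthogonal to $\mathbf z-S(\mathbf z)$, the cosine of the angle in Definition 2 is $\|S(\mathbf z)\|/\|\mathbf z\|$. If the sparse ratio is at least $r$, Pythagoras' theorem gives
$$\|S(\mathbf z)\|\le\|\mathbf z\|,\qquad \|S(\mathbf z)-\mathbf z\|\le\varepsilon\|\mathbf z\|.\tag{A.1}$$

**Well-posed layers.** Under Definition 3, the maps $\mathbf D_i$ and $\mathbf W_{i+1}^{\mathrm T}$ are injective, so each multiplies lengths by at least its smallest singular value. Hence
$$\|\mathbf B_i\mathbf z\|\ge\frac{\|\mathbf D_i\|}{\sqrt{\rho_1}}\,\frac{\|\mathbf W_{i+1}\|}{\sqrt{\rho_2}}\,\|\mathbf z\|\ge\rho^{-1/2}\|\mathbf B_i\|\,\|\mathbf z\|.\tag{A.2}$$

**Strong law of large numbers.** The averages of an i.i.d. sequence of integrable random vectors converge almost surely to their common mean.

## Appendix B. Proofs

### B.1. Proof of Theorem 1

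Since $C\ge1$ and $\beta\ge1$, the value $r$ in (3) lies in $(0,1)$.

**Step 1: the errors of the layers add.** With $M_i=\|\mathbf B_i\|\cdots\|\mathbf B_{N-1}\|\|\mathbf a_N\|$ as in (4), we claim that
$$\|\mathbf g_i\|\le M_i,\qquad \|\mathbf g_i-\mathbf a_i\|\le(N-i)\,\varepsilon M_i.\tag{B.1}$$
This is clear for $i=N$. Suppose it holds for $i+1$, and put $\mathbf z=\mathbf B_i\mathbf g_{i+1}$, so that $\|\mathbf z\|\le M_i$. By (1) and (A.1), we have $\|\mathbf g_i\|\le M_i$ and
$$\|\mathbf g_i-\mathbf a_i\|\le\|S_i(\mathbf z)-\mathbf z\|+\|\mathbf B_i(\mathbf g_{i+1}-\mathbf a_{i+1})\|\le\varepsilon M_i+(N-i-1)\,\varepsilon M_i.$$
This proves (B.1).

**Step 2: one instance.** Applying (A.2) repeatedly to $\mathbf a_i=\mathbf B_i\cdots\mathbf B_{N-1}\mathbf a_N$ gives $M_i\le\rho^{(N-i)/2}\|\mathbf a_i\|$. Therefore $\|\mathbf g_i-\mathbf a_i\|\le C\varepsilon\|\mathbf a_i\|$, and the plain estimate satisfies
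$$\|\mathbf v-\mathbf u\|^2=\sum_i\|\mathbf g_i-\mathbf a_i\|^2\|\mathbf x_i\|^2\le C^2\varepsilon^2\sum_i\|\mathbf a_i\|^2\|\mathbf x_i\|^2=C^2\varepsilon^2\|\mathbf u\|^2.$$
Rescaling at most doubles the error, because $\|\tilde{\mathbf g}_i-\mathbf g_i\|\le\big|\|\mathbf a_i\|-\|\mathbf g_i\|\big|\le\|\mathbf g_i-\mathbf a_i\|$. So $\|\mathbf v-\mathbf u\|\le2C\varepsilon\|\mathbf u\|$ for either estimate.

**Step 3: the dataset.** Let $\mathbf u^{(1)},\dots,\mathbf u^{(n)}$ be the true gradients of the instances. We average the last inequality and apply the strong law to $\mathbf u$ and to $\|\mathbf u\|$. Almost surely, $\bar{\mathbf u}\neq\mathbf 0$ for large $n$, and
$$\frac{\|\bar{\mathbf v}-\bar{\mathbf u}\|}{\|\bar{\mathbf u}\|}\le2C\varepsilon\,\frac{\frac1n\sum_j\|\mathbf u^{(j)}\|}{\|\bar{\mathbf u}\|}\ \longrightarrow\ 2C\varepsilon\,\frac{\mathrm E\|\mathbf u\|}{\|\mathrm E\mathbf u\|}\le\frac23\sin\theta.$$
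Thus, almost surely, $\|\bar{\mathbf v}-\bar{\mathbf u}\|<\|\bar{\mathbf u}\|\sin\theta$ for all large $n$.

For such $n$ we have $\bar{\mathbf v}\cdot\bar{\mathbf u}\ge\|\bar{\mathbf u}\|^2(1-\sin\theta)>0$, so $\delta(\mathbf w)$ is defined and less than $\pi/2$. The distance from $\bar{\mathbf u}$ to the line spanned by $\bar{\mathbf v}$ equals $\|\bar{\mathbf u}\|\sin\delta(\mathbf w)$ and is at most $\|\bar{\mathbf v}-\bar{\mathbf u}\|$. Hence $\delta(\mathbf w)<\theta$. The indicator of this event tends to $1$ almost surely, so its probability tends to $1$. $\qquad\blacksquare$

### B.2. Proof of Proposition 1

Step 1 does not use well-posedness. By (B.1) and the rescaling inequality in Step 2, either estimate satisfies $\|\mathbf v-\mathbf u\|\le2(N-1)\varepsilon G$. Also $\|\mathbf a_i\|\le M_i$, so $\|\mathbf u\|\le G$. In particular, $\mathbf u$ is integrable and the new $r$ lies in $(0,1)$. Step 3 now applies with $(N-1)G$ in place of $C\|\mathbf u\|$. $\qquad\blacksquare$

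### B.3. Proof of Proposition 2

Take $\mathbf W_1=\mathbf W_2=\mathbf I_m$, identity activations and the loss $\frac12\|\mathbf h_2-\mathbf y\|^2$. Let $\mathbf p$ and $\mathbf q$ be the indicator vectors of the first $k$ and the last $m-k$ coordinates. Fix a unit vector $\mathbf x$ and let
$$\mathbf y=\mathbf x-\mathbf a,\qquad \mathbf a=\xi\mathbf p+\zeta\mathbf q,$$
where $\xi$ and $\zeta$ are random scalars with $|\xi|>|\zeta|$. Then $\mathbf u=(\mathbf a\mathbf x^{\mathrm T},\mathbf a\mathbf x^{\mathrm T})$ and $\mathbf g_1=\xi\mathbf p$. For either estimate, $\bar{\mathbf v}$ is orthogonal to $(\mathbf q\mathbf x^{\mathrm T},\mathbf 0)$. The component of $\bar{\mathbf u}$ in that direction has length $|\bar\zeta|\|\mathbf q\|$. Whenever $\bar\zeta\ne0$, both averages are nonzero and
$$\sin\delta(\mathbf w)\ge\frac{|\bar\zeta|\,\|\mathbf q\|}{\|\bar{\mathbf u}\|},\qquad \|\bar{\mathbf u}\|^2=2\big(\bar\xi^2\|\mathbf p\|^2+\bar\zeta^2\|\mathbf q\|^2\big).\tag{B.2}$$

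(a) For $t\in[0,1)$, let $\zeta=1$ and let $\xi=t\pm2$ with equal probabilities. Then $\mathrm E\mathbf u\ne\mathbf 0$ and $\mathrm E\|\mathbf u\|\le\sqrt{2m}\,\mathrm E|\xi|<3\sqrt m$. Since $\|\mathbf q\|=\sqrt{m(1-r)}$, the lower bound in (B.2) converges almost surely to
$$\frac{\|\mathbf q\|}{\|\mathrm E\mathbf u\|}=\frac{\beta\|\mathbf q\|}{\mathrm E\|\mathbf u\|}\ge\frac13\beta\sqrt{1-r}.$$
For $t=0$ we have $\|\mathrm E\mathbf u\|=\sqrt2\|\mathbf q\|$, and this limit equals $1/\sqrt2$.

(b) Let $\xi=\pm2$ and $\zeta=\pm1$ have independent uniform signs, so that $\mathrm E\mathbf u=\mathbf 0$. By the central limit theorem, $\sqrt n(\bar\xi,\bar\zeta)$ converges in law to a nondegenerate Gaussian vector. The probability of the event $|\bar\zeta|\|\mathbf q\|>|\bar\xi|\|\mathbf p\|$ therefore has a positive limit. On this event, (B.2) gives $\sin\delta(\mathbf w)>1/2$, and so $\delta(\mathbf w)>\pi/6$. $\qquad\blacksquare$
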